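# A short proof of the incrementation theorem for bipartite digraph edge-connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Gabow and Jordán. The theorem determines how many directed edges are needed to cover a crossing family when every edge must join the two blocks of a given bipartition. The answer is a natural lower bound Φ, except for six types of families that need Φ + 1 edges. Raising the edge-connectivity of a bipartite digraph by one while keeping it bipartite is a special case. We first choose the ends of the new edges and then pair them up. The pairing takes two applications of a lemma that does not involve the bipartition, and the choice of ends takes two exchange arguments. The proof is self-contained.

## 1 Introduction

The *bipartite digraph edge-connectivity incrementation problem* asks for a smallest set of new edges that makes a $k$-edge-connected bipartite digraph $(k+1)$-edge-connected and respects its bipartition. It arises in bracing square grid frameworks with cables [1, 7].

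The nonempty proper vertex sets of in-degree $k$ in such a digraph form a crossing family, and the new edges must enter all of them. This leads to the *bipartitioned crossing-family covering problem*, in which the crossing family is arbitrary. Gabow and Jordán [8] solved it. They proved that the optimum OPT equals a lower bound Φ unless the family is one of six types of *blockers*, for which OPT = Φ + 1. The case of strong connectivity, with four types, is treated in [7]. The undirected problem is solved in [2].

We reprove the theorem of [8] in full generality. The only earlier proof we know is the original one. It first handles families whose minimal sets are singletons, by an induction that adds edges while avoiding the creation of a blocker. It then reduces the general case to this one by a long case analysis.

We keep the idea of choosing a colored representative in each minimal set, and shorten both parts. For the first part, we observe that the black-to-white edges and the white-to-black edges can be found one class after the other, each by solving a problem with no color constraint (Lemma 3.2). For the second part, the main case reduces to finding two disjoint sets of size at most two, and one exchange argument finds them (Lemma 5.3). We do not treat the running-time bounds of [8].

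Section 2 collects basic facts. Section 3 shows how to pair prescribed ends. Section 4 defines blockers, and Section 5 proves the theorem. Section 6 details what is taken from earlier work. We end this section with notation.

A finite set $V$ is partitioned into nonempty blocks $B$ and $W$, the *colors* black and white. The letter $C$ stands for either color. A nonempty set has color $C$ if it is contained in $C$, and is *mixed* if it meets both colors. Two sets are *co-disjoint* if their union is $V$, and *nested* if one contains the other.

We are given a nonempty family $\mathcal I$ of nonempty proper subsets of $V$ that is *crossing*:

$$X,Y\in\mathcal I,\quad X\cap Y\ne\emptyset,\quad X\cup Y\ne V\quad\Longrightarrow\quad X\cap Y,\ X\cup Y\in\mathcal I. \tag{1}$$

An edge $xy$ has *tail* $x$ and *head* $y$. It *covers* $X$ if $y\in X$ and $x\notin X$. OPT is the least number of edges, each joining the two colors, that together cover every set of $\mathcal I$.

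## 2 Basic notions

The complements of the $\mathcal I$-sets form a crossing family $\mathcal O$. Reversing all edges interchanges $\mathcal I$ with $\mathcal O$ and heads with tails. "By symmetry" refers to this interchange or to that of the two colors. We use the symmetric versions of lemmas without comment.

An edge that covers $X\cap Y$ or $X\cup Y$ covers $X$ or $Y$. So the members of a crossing family left uncovered by a set of edges again form a crossing family.

### 2.1 Cores

An *$\mathcal I$-core* is a minimal $\mathcal I$-set, and an *$\mathcal O$-core* is a minimal $\mathcal O$-set. These are the two *kinds* of cores. A set that is a core of both kinds counts as two cores. For a family $\mathcal A$, let $\|\mathcal A\|$ be the largest number of pairwise disjoint members.

**Lemma 2.1** *An $\mathcal I$-core and an $\mathcal O$-set are disjoint or nested.*

**Proof:** Let the sets be $K$ and $V-X$. If they are not nested, then $K\cap X\neq\emptyset$ and $K\cup X\ne V$. So $K\cap X\in\mathcal I$, and minimality gives $K\subseteq X$. □

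**Lemma 2.2** *If the $\mathcal I$-cores are not pairwise disjoint, then they are pairwise co-disjoint and $\|\mathcal I\|=1<\|\mathcal O\|$.*

**Proof:** By (1), distinct $\mathcal I$-cores $K,K'$ that meet are co-disjoint. Then $V-K$ is a proper subset of $K'$, so $K$ meets every $\mathcal I$-core. Applying this again shows that all $\mathcal I$-cores meet pairwise. Their complements are therefore disjoint $\mathcal O$-sets. □

Call the family *regular* if the cores of each kind are pairwise disjoint. By Lemma 2.2 this holds if $\|\mathcal I\|=\|\mathcal O\|$. It also holds if the family is *full*, meaning that each color has a core of each kind.

### 2.2 Lower bound Φ

Let $\mathcal I_C$ and $\mathcal O_C$ consist of the $\mathcal I$-sets and $\mathcal O$-sets of color $C$. Two sets of the same color are never co-disjoint. So by Lemma 2.2, $\|\mathcal I_C\|$ and $\|\mathcal O_C\|$ count the cores of color $C$. Define

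$$\Phi=\max\{\|\mathcal I\|,\ \|\mathcal O\|,\ \|\mathcal I_B\|+\|\mathcal O_B\|,\ \|\mathcal I_W\|+\|\mathcal O_W\|\}.$$

A cover has a head in every $\mathcal I$-set and a tail in every $\mathcal O$-set. Each edge has one head, one tail, one black end and one white end. Hence OPT ≥ Φ.

We measure the slack in this bound by the nonnegative integers

$$d=2\Phi-\|\mathcal I\|-\|\mathcal O\|,\qquad s_C=\Phi-\|\mathcal I_C\|-\|\mathcal O_C\|.$$

A family with $d=0$ is regular. Let $M_{\mathcal I}$ and $M_{\mathcal O}$ be the sets of mixed cores of the two kinds, and let $M$ be their disjoint union. Counting the cores of a regular family gives

$$s_B+s_W=|M|+d. \tag{2}$$

## 3 Placements

### 3.1 Pairing tails with heads

Let $T$ and $H$ be multisets of elements with $|T|=|H|$. A *pairing* is a collection of edges, loops allowed, whose tails form $T$ and whose heads form $H$. The first lemma is known (see Section 6) and ignores colors.

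**Lemma 3.1** *If every set of a crossing family contains an element of $H$ and omits an element of $T$, then some pairing covers the family.*

**Proof:** Choose a pairing $F$ that leaves the fewest sets uncovered, and suppose it leaves some. Take a minimal uncovered set $X_0$ and a maximal uncovered set $X_1\supseteq X_0$. Some edge $xy\in F$ has $y\in X_0$, and hence $x\in X_0$. Some edge $x'y'\in F$ has $x'\notin X_1$, and hence $y'\notin X_1$. Replace these two edges by $xy'$ and $x'y$.

Now $X_0$ is covered, so some set $Y$ has become uncovered. In $F$ it was covered by $xy$ or $x'y'$ and by no other edge.

Suppose $xy$ covers $Y$. The new edges do not, so $x'\in Y$ and $y'\notin Y$. The sets $Y$ and $X_1$ both contain $y$ and omit $y'$, so $Y\cup X_1$ is in the family. It contains $x$ and $x'$, so $F$ does not cover it. This contradicts the maximality of $X_1$.

Suppose $x'y'$ covers $Y$. Then $x\in Y$ and $y\notin Y$. The sets $Y$ and $X_0$ both contain $x$ and omit $x'$, so $Y\cap X_0$ is in the family. It omits $y$ and $y'$, so $F$ does not cover it. This contradicts the minimality of $X_0$. □

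A *placement of size $p$* puts $p$ heads and $p$ tails on elements of $V$, repetitions allowed, so that

- every $\mathcal I$-set contains a head and every $\mathcal O$-set contains a tail;
- exactly $p$ of these $2p$ *ends* are black.

Thus there are as many black tails as white heads, and as many white tails as black heads. An $\mathcal I$-set is *$C$-bad* if it contains every tail of color $C$ and no head of color $C$. We use two simple facts.

**(P1)** If an element of $C$ carries both a head and a tail, then no set is $C$-bad.

**(P2)** If a bad set exists, then there are heads and tails of both colors.

For (P2), note that a $B$-bad set contains a head and omits a tail, and both are white. The counts above then give a black tail and a black head.

**Lemma 3.2** *If a placement of size $p$ has no bad set, then $\mathrm{OPT}\le p$.*

**Proof:** Let $E_1$ consist of all edges from a black tail to a white head, and $E_2$ of all edges from a white tail to a black head. We first check that $E_1\cup E_2$ covers any $X\in\mathcal I$. By symmetry let $X$ contain a black head. If $E_2$ does not cover $X$, then $X$ contains all white tails. So $X$ omits a black tail, and it contains a white head because it is not $W$-bad. Thus $E_1$ covers $X$.

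The $\mathcal I$-sets not covered by $E_2$ form a crossing family covered by $E_1$. By Lemma 3.1 they are covered by a pairing $F_1$ of the black tails with the white heads.

Consequently the $\mathcal I$-sets not covered by $F_1$ form a crossing family covered by $E_2$. By Lemma 3.1 they are covered by a pairing $F_2$ of the white tails with the black heads. The $p$ edges of $F_1$ and $F_2$ cover $\mathcal I$. □

**Lemma 3.3** *A family that is not regular has $\mathrm{OPT}=\Phi$.*

**Proof:** By symmetry suppose two distinct $\mathcal I$-cores meet. By Lemma 2.2, each element lies outside at most one $\mathcal I$-core, $\Phi\ge\|\mathcal O\|\ge2$, and the $\mathcal O$-cores are pairwise disjoint. Choose Φ tails so that every $\mathcal O$-core contains one, using both colors if possible. We add heads to get a placement with no bad set.

Suppose both colors are used. Then there are a black tail $x$ and a white tail $y$ such that $\{x,y\}$ meets every $\mathcal I$-core. Otherwise each black tail and each white tail lie outside a common $\mathcal I$-core, so all tails lie outside the same one. They then all lie in any other $\mathcal I$-core, whose complement is an $\mathcal O$-set without a tail. Put one head on $x$ for each white tail and one on $y$ for each black tail, and apply (P1).

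Suppose instead that all tails are black, say. Since $\Phi\ge 2$ and no tail can be made white, there are Φ black $\mathcal O$-cores. So no $\mathcal I$-core is black. Take a white element $y$. If some $\mathcal I$-core omits $y$, take a white element $y'$ in it, and otherwise let $y'=y$. Put Φ heads on $y$ and $y'$, using both, and apply (P2). □

### 3.2 Standard placements

Let the family be regular. Its *head slots* are the $\mathcal I$-cores and $\Phi-\|\mathcal I\|$ copies of $V$. Its *tail slots* are the $\mathcal O$-cores and $\Phi-\|\mathcal O\|$ copies of $V$. The $d$ copies of $V$ are *spare* slots.

By (2) exactly $s_B+s_W$ slots are mixed. Assign any $s_B$ of them to black and the other $s_W$ to white. Put a head in each head slot and a tail in each tail slot, using the assigned color in each mixed slot. The result is a placement of size Φ, which we call *standard*.

**Lemma 3.4** *Let the family be regular.*

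*(i) $\mathrm{OPT}\le\Phi+1$.*

*(ii) If a standard placement assigns a spare slot to $C$, then the end in that slot can be repositioned within $C$ so that no set is $C$-bad. This does not affect the bad sets of the other color.*

**Proof:** (i) Take a standard placement. If it has a bad set, (P2) lets us add a head at a black tail and a tail at a white head. Apply (P1) and Lemma 3.2.

(ii) If a $C$-bad set exists, (P2) gives both a head and a tail of color $C$. Move the spare end onto the tail if it is a head, and onto the head if it is a tail. Apply (P1). □

## 4 Blockers

A *$C$-barrier* is an $\mathcal I$-set that contains every $\mathcal O$-core of color $C$ and is disjoint from every $\mathcal I$-core of color $C$. The *trace* $\operatorname{tr}(X)\subseteq M$ of a barrier $X$ consists of the mixed $\mathcal I$-cores that meet $X$ and the mixed $\mathcal O$-cores that meet $V-X$. We name three conditions on a color.

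- $\alpha(C)$: some $C$-barrier has its trace contained in $M_{\mathcal I}$.
- $\beta(C)$: some $C$-barrier has its trace contained in $M_{\mathcal O}$.
- $\gamma(C)$: some $C$-barrier has empty trace.

The family is a *blocker* if one of the following holds, possibly after interchanging the colors.

| Type | Conditions |
|---|---|
| 1 | $s_B=0$, and a $B$-barrier exists |
| 2 | $d=0$ and $\gamma(W)$ |
| 3 | $d=0$, and either $\lvert M_{\mathcal I}\rvert=1,\ \alpha(B),\ \alpha(W)$ or $\lvert M_{\mathcal O}\rvert=1,\ \beta(B),\ \beta(W)$ |
| 4 | $d=0,\ s_B=1,\ \alpha(B),\ \beta(B)$ |
| 5 | $d=1$, and either $M_{\mathcal I}=\emptyset,\ \alpha(B),\ \alpha(W)$ or $M_{\mathcal O}=\emptyset,\ \beta(B),\ \beta(W)$ |
| 6 | $d=1,\ s_B=1,\ \alpha(B),\ \beta(B),\ \gamma(W)$ |

Interchanging $\mathcal I$ and $\mathcal O$ complements the barriers and interchanges $\alpha$ and $\beta$, so it preserves each type.

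These are exactly the six types of [8]. In the notation used there, the existence of a $B$-barrier and the conditions $\alpha(B),\beta(B),\gamma(B)$ say respectively that

$$\mathcal O[\mathcal I_B,\mathcal O_B],\qquad \mathcal O[\mathcal I_B,\mathcal O_{W'}],\qquad \mathcal I[\mathcal O_B,\mathcal I_{W'}],\qquad \mathcal O[\mathcal I_{W'},\mathcal O_{W'}]$$

are nonempty. The quantity $\|\mathcal I_X\|$ of [8] is zero exactly when $M_{\mathcal I}=\emptyset$, and it equals $|M_{\mathcal I}|$ when $d=0$.

Four of the types can be treated together. Call a color $C$ *stuck* if $\gamma(C)$ holds, or if $s_C=1$ and both $\alpha(C)$ and $\beta(C)$ hold.

**Lemma 4.1** *A family is a 2-, 4-, 5- or 6-blocker if and only if more than $d$ colors are stuck.*

**Proof:** Everything is immediate from the table except the "if" direction for $d=1$. In that case both colors are stuck, so both satisfy $\alpha$ and $\beta$. An $\mathcal I$-core inside a barrier witnessing $\beta(B)$ must be white. By symmetry the family is full, so (2) applies.

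If neither color satisfies $\gamma$, then $s_B=s_W=1$ and $|M|=1$. But then $M_{\mathcal I}$ or $M_{\mathcal O}$ is empty, so $\gamma$ holds after all. We may therefore assume $\gamma(W)$. If $\gamma(B)$ fails, we have a 6-blocker.

Otherwise take a $B$-barrier $X$ and a $W$-barrier $Y$ with empty traces. Then $X\cap Y$ contains no $\mathcal I$-core, so (1) gives $X\cap Y=\emptyset$ or $X\cup Y=V$. All mixed $\mathcal O$-cores lie in $X\cap Y$, and all mixed $\mathcal I$-cores lie outside $X\cup Y$. So $M_{\mathcal O}$ or $M_{\mathcal I}$ is empty, and we have a 5-blocker. □

**Lemma 4.2** *Every blocker has $\mathrm{OPT}>\Phi$.*

**Proof:** Take a cover with Φ edges. We show that the family is not a blocker.

Call an end of an edge *idle* if it is a head in no $\mathcal I$-core or a tail in no $\mathcal O$-core. At most $d$ ends are idle. Call an end of color $C$ *free* unless it is a head in an $\mathcal I$-core of color $C$ or a tail in an $\mathcal O$-core of color $C$. At most $s_C$ ends of color $C$ are free.

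Consider an edge covering a $C$-barrier $X$. Its end of color $C$ is a head in $X$ or a tail outside $X$, so it is free. Unless this end is idle, it is a head in an $\mathcal I$-core of $\operatorname{tr}(X)$ or a tail in an $\mathcal O$-core of $\operatorname{tr}(X)$.

In particular a color with a barrier has $s_C\ge1$. This excludes type 1.

Suppose $C$ has no idle end. Then $\gamma(C)$ fails, $\alpha(C)$ yields a free head of color $C$, and $\beta(C)$ yields a free tail of color $C$. So $C$ is not stuck. Hence at most $d$ colors are stuck, which excludes types 2, 4, 5 and 6.

In a 3-blocker no end is idle. If $M_{\mathcal I}=\{K\}$ and $\alpha(B),\alpha(W)$ hold, then $K$ contains a head of each color. The other $\Phi-1$ $\mathcal I$-cores need one head each, which is too many. The other case is symmetric. □

Two more properties will be needed.

**Lemma 4.3** *In a standard placement every $C$-bad set is a $C$-barrier.*

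**Proof:** Let $X$ be $C$-bad and let $K$ be an $\mathcal I$-core of color $C$. The head of $K$ lies in $V-X$. Also $V-X$ contains a tail, which is not of color $C$, so $V-X\not\subseteq K$. Lemma 2.1 gives $K\subseteq V-X$. By symmetry $X$ contains every $\mathcal O$-core of color $C$. □

**Lemma 4.4** *Suppose $d=0$ and $Z\in\mathcal I$. If all $\mathcal I$-cores contained in $Z$ and all $\mathcal O$-cores contained in $V-Z$ are white, then the family is a 1- or 2-blocker.*

**Proof:** Suppose $Z$ meets no nonwhite $\mathcal I$-core and $V-Z$ meets no nonwhite $\mathcal O$-core. Then $Z$ witnesses $\gamma(B)$, and we have a 2-blocker.

So by symmetry let $Z$ meet a nonwhite $\mathcal I$-core $K$. As $K\not\subseteq Z$, Lemma 2.1 gives $V-Z\subseteq K$. The other $\Phi-1$ $\mathcal I$-cores thus lie in $Z$ and are white. Also $V-Z$ contains a white $\mathcal O$-core. It follows that this is the only white $\mathcal O$-core and that $s_W=0$. Then $K$ is a $W$-barrier, and we have a 1-blocker. □

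## 5 Incrementation theorem

We show that a regular family that is not a blocker has a standard placement with no bad set.

### 5.1 Families that are not full

**Lemma 5.1** *A regular family that is neither full nor a blocker has $\mathrm{OPT}=\Phi$.*

**Proof:** By symmetry assume there is no black $\mathcal O$-core. Let $r=\|\mathcal I_W\|$. Assign all mixed head slots to black and fix the heads, so $r$ heads are white and $\Phi-r$ are black. There are $r+s_W$ mixed tail slots. Assigning any $r$ of them to black and the rest to white gives a standard placement. By (P2) and Lemma 3.2 we may assume $0<r<\Phi$.

*Step 1. Eliminating the $B$-bad sets.* If $d>0$, choose the assignment so that a spare slot is black, and apply Lemma 3.4(ii).

Let $d=0$. For a white $\mathcal I$-core $K$, consider the $\mathcal I$-sets that contain $K$ and no black head. These include $K$ and are closed under union by (1). Let $Z_K$ be the largest. Every $\mathcal I$-core in $Z_K$ is white, so by Lemma 4.4 some nonwhite $\mathcal O$-core $N_K$ lies in $V-Z_K$. This core is mixed.

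There are at most $r$ cores $N_K$, so we can assign them all to black. A $B$-bad set would contain a white $\mathcal I$-core $K$. It would then lie in $Z_K$ and omit the black tail of $N_K$, which is impossible.

*Step 2. Eliminating the $W$-bad sets.* Suppose the placement from Step 1 has a $W$-bad set, and let $Y$ be a maximal one. It is a $W$-barrier and the family is not a 1-blocker, so $s_W\ge1$. Hence some mixed tail slot $N'$ has a white tail, which lies in $Y$.

The sets $N'$ and $Y$ are nested, by Lemma 2.1 or because $N'=V$. Each contains a black element, since $N'$ is mixed and $Y$ contains a black head. So $N'\cap Y$ has a black element. Next take an $\mathcal O$-core $N\subseteq V-Y$. Its tail is black, so $N$ is mixed.

Move the tail of $N'$ to a black element of $N'\cap Y$, and move the tail of $N$ to a white element of $N$. We claim that the new placement has no bad set.

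Suppose $X$ is now $B$-bad. Then $X\cap Y$ contains the new tail of $N'$. It contains no head, so it is not an $\mathcal I$-set, and (1) gives $X\cup Y=V$. Thus $N\subseteq X$, and $X$ was $B$-bad before the move. This contradicts Step 1.

Suppose $Y'$ is now $W$-bad. It contains the new tail of $N$, so $Y'\not\subseteq Y$. The sets $Y$ and $Y'$ meet: they share an unmoved white tail if $\Phi-r\ge2$, and they share the only black head if $\Phi-r=1$. Both omit the white heads. So $Y\cup Y'$ is an $\mathcal I$-set that was $W$-bad before the move, contradicting the maximality of $Y$.

Lemma 3.2 completes the proof. □

### 5.2 Full families

A *$C$-key* is a subset of $M$ that meets the trace of every $C$-barrier.

**Lemma 5.2** *Let the family be full.*

*(i) If a standard placement assigns all cores of a $C$-key to $C$, then no set is $C$-bad.*

*(ii) A minimal $C$-key has at most one core of each kind.*

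*(iii) If the family is not a 1-blocker and $C$ is not stuck, then some $C$-key has at most $s_C$ cores.*

**Proof:** The complement of a $C$-barrier contains an $\mathcal I$-core of color $C$, so it is not contained in a mixed $\mathcal I$-core. Lemma 2.1 and symmetry give, for every barrier $X$:

$$\text{the } \mathcal I\text{-cores of } \operatorname{tr}(X) \text{ lie in } X, \text{ and the } \mathcal O\text{-cores of } \operatorname{tr}(X) \text{ lie in } V-X. \tag{3}$$

(i) By (3), every $C$-barrier contains a head of color $C$ or omits a tail of color $C$. Apply Lemma 4.3.

(ii) Any two $C$-barriers share an $\mathcal O$-core of color $C$ and avoid an $\mathcal I$-core of color $C$. By (1) their intersection is a $C$-barrier. Suppose a minimal key $R$ contains distinct $\mathcal I$-cores $K,K'$. Minimality gives $C$-barriers $X,X'$ with $\operatorname{tr}(X)\cap R=\{K\}$ and $\operatorname{tr}(X')\cap R=\{K'\}$. Then $\operatorname{tr}(X\cap X')$ misses $R$, a contradiction. The statement for $\mathcal O$-cores follows by symmetry.

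(iii) If $s_C=0$, there is no $C$-barrier and $\emptyset$ is a key. If $s_C=1$, then $\alpha(C)$ or $\beta(C)$ fails, so $M_{\mathcal O}$ or $M_{\mathcal I}$ is a key. If $s_C\ge2$, then $M$ is a key because $\gamma(C)$ fails. In each case pass to a minimal key and use (ii). □

**Lemma 5.3** *A full family with $d=0$ that is not a blocker has a $B$-key $R_B$ and a $W$-key $R_W$ that are disjoint and satisfy $|R_B|\le s_B$ and $|R_W|\le s_W$.*

**Proof:** Call $(R_B,R_W)$ *admissible* if each $R_C$ is a minimal $C$-key with at most $s_C$ cores. Such pairs exist by Lemmas 4.1 and 5.2(iii). Suppose none is disjoint. Then we can name the colors so that $1\le s_B\le s_W$. By (2), $|M|=s_B+s_W$. Call an admissible pair *optimal* if it minimizes $|R_B\cap R_W|$.

**Claim:** For every optimal pair, some core in $R_B\cap R_W$ is the only mixed core of its kind.

**Proof:** The set $M-R_B$ is not a $W$-key. Otherwise it would contain a minimal one, of size at most $\min\{2,|M|-1\}\le s_W$, and we would have a disjoint admissible pair. So some $W$-barrier $Y$ has $\operatorname{tr}(Y)\subseteq R_B$. Choose

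$$K\in\operatorname{tr}(Y)\cap R_W\subseteq R_B\cap R_W.$$

By symmetry let $K$ be an $\mathcal I$-core. Suppose there is another mixed $\mathcal I$-core $K'$. By Lemma 5.2(ii), $K'$ belongs to neither key. In particular $K'$ is disjoint from $Y$.

We show that $(R_B-\{K\})\cup\{K'\}$ is a $B$-key. Let $X$ be a $B$-barrier whose trace misses $R_B-\{K\}$. Then $K\in\operatorname{tr}(X)$, so $K\subseteq X\cap Y$ by (3). Moreover $X\cup Y$ contains every $\mathcal O$-core: the black ones and those in $R_B$ lie in $X$, and all others lie in $Y$. So $X\cup Y\notin\mathcal I$, and (1) gives $X\cup Y=V$. Hence $K'\subseteq X$, that is, $K'\in\operatorname{tr}(X)$.

A minimal key inside this new key has at most $s_B$ cores, and it shares fewer cores with $R_W$ than $R_B$ does. This contradicts optimality. ◇

Fix an optimal pair. By the Claim and symmetry, $M_{\mathcal I}=\{K\}$ with $K\in R_B\cap R_W$. The family is not a 3-blocker, so $\alpha(C)$ fails for some $C$, and $M_{\mathcal O}$ is a $C$-key. A minimal key inside $M_{\mathcal O}$ is nonempty, because $R_C$ is minimal and nonempty. So it is a singleton $\{N\}$.

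Replace $R_C$ by $\{N\}$. The new pair is admissible and therefore not disjoint. So the key of the other color is $\{K,N\}$, which gives $|M|=s_B+s_W\ge3$. But the new pair has intersection $\{N\}$ and is thus optimal. The Claim gives $M_{\mathcal O}=\{N\}$ and $|M|=2$, a contradiction. □

**Theorem 5.4** (Gabow and Jordán [8]) *Let $V$ be a finite set partitioned into two nonempty blocks, and let $\mathcal I$ be a nonempty crossing family of nonempty proper subsets of $V$. Then $\mathrm{OPT}=\Phi+1$ if the family is a blocker, and $\mathrm{OPT}=\Phi$ otherwise.*

**Proof:** Lemmas 3.3 and 3.4(i) give OPT ≤ Φ + 1, so Lemma 4.2 settles blockers. Suppose the family is not a blocker. By Lemmas 3.3 and 5.1 we may assume it is full.

For each color $C$ we reserve at most $s_C$ mixed slots, forming either a $C$-key or a single spare slot. No slot is reserved twice. A color with $s_C=0$ has no barrier and takes the empty key. The remaining colors are served as follows.

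- If $d\ge2$, each takes its own spare slot.
- If $d=1$, some color is not stuck by Lemma 4.1, and it takes a key from Lemma 5.2(iii). The spare slot is available for the other color.
- If $d=0$, they take the keys of Lemma 5.3.

Extend the reservations to a standard placement. By Lemma 5.2(i), a color with a key has no bad set. Lemma 3.4(ii) removes the bad sets of a color with a spare slot. Lemma 3.2 now gives OPT = Φ. □

## 6 Related results

### 6.1 Covering with prescribed degrees

Lemma 3.1 is the crossing-family form of Frank's degree-specified augmentation theorem [4], which is equivalent to Mader's directed splitting-off theorem [9]. See [5, 6] for covering crossing supermodular functions, and [3] for covering a crossing family by a simple digraph with given degrees. Exchanging the heads of two edges is a standard device, used for example in [3] to remove loops. We included a direct proof so that the argument depends on none of these results.

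### 6.2 Comparison with the original proof

Several ingredients come from [8].

- Our Section 2.1 restates its Lemmas 2.1 and 2.3 and Corollary 2.2.
- Standard placements correspond to its colorings, and (P1) underlies its operation of creating a core.
- Our Lemma 3.3 is a case of its Lemma 2.9, with a different proof.
- Our Lemma 4.2 merges the counting arguments of its Lemma 4.1, and our Lemma 4.4 is a variant of its Lemma 4.3.
- The sets $Z_K$ adapt Case 1 of its Lemma 5.8, and minimal keys are close to its good tuples.

The savings come from three places. First, applying Lemma 3.1 twice replaces the zones, compatible pairs, dangerous cores and safe pairs of [8], together with the induction of its Section 3. Second, counting stuck colors treats four blocker types at once. Third, the exchanges in Lemmas 5.1 and 5.3 take the place of the case analysis in its Lemmas 5.4–5.8.
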